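# Adaptive Online Gradient Descent by Expanding Two Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the oracle inequality of Bartlett, Hazan and Rakhlin for Adaptive Online Gradient Descent. The proof expands two squares: the distance from the current action to a fixed action, and the distance from the accumulated regularization to a fixed number. The cost of regularizing appears in the two expansions with opposite signs, and what remains telescopes. No lemma on the competitiveness of balancing is needed. The algorithm is unchanged, no assumption is added, and the constant in the theorem improves from 3 to 2. Finally, we carry the argument over to general norms.

## 1 Introduction

In online convex optimization, a player picks points $x_1,x_2,\ldots$ from a convex set $K\subset\mathbb R^n$, and learns the convex loss $f_t$ only after committing to $x_t$. Performance over $T$ rounds is measured by the *regret*

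$$\mathcal R_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in K}\sum_{t=1}^T f_t(u).$$

Zinkevich [1] proved that projected gradient descent has regret $O(\sqrt T)$. Hazan et al. [2] obtained $O(\log T)$ for strongly convex losses, with step sizes that depend on a known bound on the curvature. Bartlett, Hazan and Rakhlin [3] then gave one algorithm that attains both rates and those in between. It adds a quadratic regularizer of weight $\lambda_t$ in round $t$, and their main theorem says that its online choice of weights is nearly as good as the best choice in hindsight.

The proof in [3] has two stages. The first bounds the regret for arbitrary weights by a reduction to strongly convex losses. The second shows that the online weights minimize the bound up to a factor of two, by an induction that branches on whether the algorithm or the oracle has regularized more. This scheme has been adapted to proximal regularization [4] and to bandit feedback [5]. The simplest version we know is due to Orseau and Hutter [6], who analyze a different algorithm, without the regularizer. They compare the accumulated weight with a single number, and replace the induction by splitting the horizon at the first round, if there is one, in which that number is reached. Recent work on perturbed leaders [7] also treats tuning as a separate problem, solved there by a be-the-leader argument.

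Here we prove the theorem of [3] from one inequality that holds in every round. The key step is to regard the accumulated weight as a second iterate, with its own comparator $\mu$, and to put its squared distance from $\mu$ into the potential. Since a square is indifferent to sign, we never have to ask whether the algorithm is ahead of the oracle or behind it.

We use the notation of [3]. The set $K$ is closed and convex, $D>0$ satisfies $\|x\|\le D$ on $K$, and $\Pi_K$ is the Euclidean projection. Write $\nabla_t=\nabla f_t(x_t)$. The numbers $G_t\ge\|\nabla_t\|$ and $H_t\ge0$ are observed with $f_t$, and

$$f_t(u)\ge f_t(x_t)+\nabla_t^\top(u-x_t)+\frac{H_t}{2}\|u-x_t\|^2\qquad\text{for all }u\in K.\tag{1}$$

A subscript $1{:}t$ denotes a sum over the first $t$ rounds, and empty sums are zero.

---
**Algorithm 1** Adaptive Online Gradient Descent [3, Algorithm 2]

1. Choose any $x_1\in K$.
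2. **for** $t=1$ to $T$ **do**
3. &emsp;Play $x_t$ and receive $f_t$.
4. &emsp;$\lambda_t=\frac12\Big(\sqrt{(H_{1:t}+\lambda_{1:t-1})^2+8G_t^2/(3D^2)}-(H_{1:t}+\lambda_{1:t-1})\Big)$.
5. &emsp;$S_t=H_{1:t}+\lambda_{1:t}$.
6. &emsp;$x_{t+1}=\Pi_K\big(x_t-(\nabla_t+\lambda_tx_t)/S_t\big)$.
7. **end for**

---

**Theorem 1.1.** *For every $\mu>0$, Algorithm 1 satisfies*

$$\mathcal R_T\le\frac32D^2\mu+2\sum_{t=1}^T\frac{G_t^2}{H_{1:t}+\mu}.\tag{2}$$

*Consequently,*

$$\mathcal R_T\le2\inf_{\lambda_1^*,\ldots,\lambda_T^*\ge0}\left(D^2\lambda^*_{1:T}+\sum_{t=1}^T\frac{(G_t+\lambda_t^*D)^2}{H_{1:t}+\lambda^*_{1:t}}\right).\tag{3}$$

Theorem 1.1 of [3] is (3) with the constant 3 in place of 2. Sections 2 and 3 contain the whole proof. Section 4 treats other norms and is not needed for it.

## 2 Preliminary results

Line 4 makes $\lambda_t$ the non-negative root of $\lambda(H_{1:t}+\lambda_{1:t-1}+\lambda)=2G_t^2/(3D^2)$. Thus

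$$3D^2\lambda_tS_t=2G_t^2.\tag{4}$$

Since $0\le\lambda_t\le S_t$, it follows that

$$\|\nabla_t+\lambda_tx_t\|^2\le2G_t^2+2D^2\lambda_t^2\le5D^2\lambda_tS_t.\tag{5}$$

As in [3], we may assume $G_1>0$, so that $S_t>0$ for all $t\ge1$.¹ Note that $S_0=0$. The only outside fact we use is that projecting onto $K$ does not increase the distance to any point of $K$.

## 3 Adaptive Regularization

*Proof (of Theorem 1.1).* Fix $u\in K$ and $\mu>0$. Put $r_t=f_t(x_t)-f_t(u)$ and $M_t=H_{1:t}+\mu$, and define

$$\Phi_t=S_t\|x_{t+1}-u\|^2+3D^2\,\frac{(\lambda_{1:t}-\mu)^2}{M_t}.$$

In the first square, drop the projection, expand, and apply (5):

$$\begin{aligned}
S_t\|x_{t+1}-u\|^2&\le S_t\|x_t-u\|^2+2(\nabla_t+\lambda_tx_t)^\top(u-x_t)+5D^2\lambda_t\\
&\le S_{t-1}\|x_t-u\|^2-2r_t+6D^2\lambda_t.
\end{aligned}\tag{6}$$

The second line uses $S_t=S_{t-1}+H_t+\lambda_t$, the bound $2\nabla_t^\top(u-x_t)\le-2r_t-H_t\|x_t-u\|^2$ from (1), and $2x_t^\top(u-x_t)=\|u\|^2-\|x_t\|^2-\|x_t-u\|^2\le D^2-\|x_t-u\|^2$.

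For the second square, $\lambda_{1:t}-\mu=S_t-M_t$ gives

$$(\lambda_{1:t}-\mu)^2=(\lambda_{1:t-1}-\mu)^2+2\lambda_t(S_t-M_t)-\lambda_t^2.$$

Discard the last term, multiply by $3D^2/M_t$, and use $M_t\ge M_{t-1}$ and (4):

$$3D^2\,\frac{(\lambda_{1:t}-\mu)^2}{M_t}\le3D^2\,\frac{(\lambda_{1:t-1}-\mu)^2}{M_{t-1}}+\frac{4G_t^2}{M_t}-6D^2\lambda_t.\tag{7}$$

When we add (6) and (7), the terms $\pm6D^2\lambda_t$ cancel, leaving

$$2r_t\le\Phi_{t-1}-\Phi_t+\frac{4G_t^2}{M_t}.$$

Summing over $t$ proves (2), because $\Phi_0=3D^2\mu$ and $\Phi_T\ge0$. For (3), let $\mu$ decrease to $\lambda^*_{1:T}$ in (2), using $\mu\ge\lambda^*_{1:t}$ and $G_t\le G_t+\lambda_t^*D$ in each term. $\square$

Inequality (6) is the usual gradient descent estimate [1, 2], written in potential form as in [8]. Its sum over $t$ is the bound $\mathcal R_T\le3D^2\lambda_{1:T}$, which [3] reaches through the regularized losses. The single comparator $\mu$ appears in [6], and expanding the square of a self-tuned running sum is familiar from the analysis of AdaHedge [9].

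What we have not seen before is the second term of $\Phi_t$, in which that square is centered at $\mu$ and divided by the comparator's inverse step size $M_t$. This term replaces both the induction of [3] and the crossing time of [6]. It also accounts for the better constant: applied to Algorithm 1, either of those comparisons gives $3D^2\mu$ where (2) has $\frac32D^2\mu$.

The rates of [3] follow directly from (2).

**Corollary 3.1.** *Let $G_t\le G$ for all $t$.*

1. *For any convex losses, $\mathcal R_T\le2DG\sqrt{3T}$.*
2. *If $H_t\ge H>0$ for all $t$, then $\mathcal R_T\le(2G^2/H)(1+\log T)$.*
3. *If $H_t=t^{-\alpha}$ with $0<\alpha\le1/2$, then $\mathcal R_T\le2G^2T^\alpha/\alpha$.*

*Proof.* For the first claim, use $H_{1:t}\ge0$ and take $\mu=(2G/D)\sqrt{T/3}$. For the others, let $\mu\to0$. In the second, $H_{1:t}\ge Ht$. In the third, $H_{1:t}\ge t^{1-\alpha}$ and $\sum_{t\le T}t^{\alpha-1}\le T^\alpha/\alpha$. $\square$

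## 4 Generalization to different norms

Inequality (7) involves no geometry, so only (6) has to be redone for another norm. We use the standard mirror descent estimate [10].

Let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$, and let $K$ be compact and convex. For a differentiable function $h$, write $B_h(x,y)=h(x)-h(y)-\nabla h(y)^\top(x-y)$. Take convex functions $g,h$, differentiable near $K$, and constants $A,B>0$ such that, for all $x,y\in K$,

$$B_g(x,y)\ge B_h(x,y)\ge\|x-y\|^2,\qquad0\le g(x)\le A^2,\qquad\|\nabla g(x)\|_*\le2B.$$

Set $E=A^2+2B^2$.

---
**Algorithm 2** General-norm version ([3, Algorithm 4], in proximal form)

1. Choose any $x_1\in K$.
2. **for** $t=1$ to $T$ **do**
3. &emsp;Play $x_t$ and receive $f_t$.
4. &emsp;Let $\lambda_t\ge0$ solve $E\lambda_tS_t=2G_t^2$, where $S_t=H_{1:t}+\lambda_{1:t}$.
5. &emsp;$v_t=\nabla_t+\frac{\lambda_t}{2}\nabla g(x_t)$.
6. &emsp;$x_{t+1}=\arg\min_{x\in K}\{2v_t^\top x+S_tB_h(x,x_t)\}$.
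7. **end for**

---

**Theorem 4.1.** *Assume that $\|\nabla_t\|_*\le G_t$, that $H_t\ge0$, and that (1) holds with $B_h(u,x_t)$ in place of $\|u-x_t\|^2$. Then for every $\mu>0$, Algorithm 2 satisfies*²

$$\mathcal R_T\le\frac E2\,\mu+2\sum_{t=1}^T\frac{G_t^2}{H_{1:t}+\mu}.$$

*Proof.* As in (5), $\|v_t\|_*^2\le2G_t^2+2B^2\lambda_t^2\le(E+2B^2)\lambda_tS_t$. First-order optimality in line 6 gives, for $u\in K$,

$$\begin{aligned}
0&\le\big(2v_t+S_t\nabla h(x_{t+1})-S_t\nabla h(x_t)\big)^\top(u-x_{t+1})\\
&=2v_t^\top(u-x_{t+1})+S_t\big(B_h(u,x_t)-B_h(u,x_{t+1})-B_h(x_{t+1},x_t)\big).
\end{aligned}$$

Since $B_h(x_{t+1},x_t)\ge\|x_{t+1}-x_t\|^2$, we have $2v_t^\top(x_t-x_{t+1})-S_tB_h(x_{t+1},x_t)\le\|v_t\|_*^2/S_t$. Therefore

$$\begin{aligned}
S_tB_h(u,x_{t+1})&\le S_tB_h(u,x_t)+2v_t^\top(u-x_t)+(E+2B^2)\lambda_t\\
&\le S_{t-1}B_h(u,x_t)-2r_t+2E\lambda_t.
\end{aligned}$$

The second line uses the assumption on $f_t$ and

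$$\nabla g(x_t)^\top(u-x_t)=g(u)-g(x_t)-B_g(u,x_t)\le A^2-B_h(u,x_t).$$

Now add (7), which holds with $E$ in place of $3D^2$. The terms $\pm2E\lambda_t$ cancel, and summing over $t$ finishes the proof. $\square$

For the Euclidean norm and $g=h=\|\cdot\|^2$, we can take $A=B=D$. Then $E=3D^2$, and Theorem 4.1 reduces to (2).

## Footnotes

¹ If $S_t=0$, then $G_t=\lambda_t=S_{t-1}=0$, and we read line 6 as $x_{t+1}=x_t$. Inequality (6) then says $r_t\le0$, which follows from (1), and the rest of the proof is unaffected. The same applies in Section 4. In (3), we read $a/0$ as $+\infty$ for $a>0$, and $0/0$ as $0$.

² This is an analogue of [3, Theorem 4.2], not a restatement. That result normalizes $g$ differently and is stated with different constants.

## References

[1] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, pages 928–936, 2003.

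[2] E. Hazan, A. Kalai, S. Kale, and A. Agarwal. Logarithmic regret algorithms for online convex optimization. In *COLT*, pages 499–513, 2006.

[3] P. L. Bartlett, E. Hazan, and A. Rakhlin. Adaptive online gradient descent. In *Advances in Neural Information Processing Systems 20*, pages 65–72, 2007.

[4] C. B. Do, Q. V. Le, and C.-S. Foo. Proximal regularization for online and batch learning. In *ICML*, 2009.

[5] H. Luo, M. Zhang, and P. Zhao. Adaptive bandit convex optimization with heterogeneous curvature. arXiv:2202.06150, 2022.

[6] L. Orseau and M. Hutter. Isotuning with applications to scale-free online learning. arXiv:2112.14586, 2021.

[7] M. Charikar, C. Pabbaraju, and A. Tewari. From non-convex to strongly convex: curvature-adaptive FTPL for online optimization. arXiv:2606.02948, 2026.

[8] N. Bansal and A. Gupta. Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

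[9] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen. Follow the leader if you can, hedge if you must. *Journal of Machine Learning Research*, 15:1281–1316, 2014.

[10] A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31(3):167–175, 2003.
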